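\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Random Access G-Network: A Short Proof of the Stability Region, and Its Exceptional Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dimitriou and Pappas derived the stability region of two-user slotted ALOHA with negative and triggering signals by stochastic dominance. We give a direct proof from two explicit test functions, each a linear function plus bounded exponential terms. It uses one-step drifts of the original chain and no auxiliary system. The assumptions are those of the original model: the arrival vectors are i.i.d.\ with finite mean, and the queue-length chain is irreducible and aperiodic. The proof covers all arrival rates, including those on the boundary of the region, except the single point at which the interior drift vanishes. This exception is necessary: the point does not belong to the stated region, yet the network can be stable there. An appendix gives the exact stability condition at that point.
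\end{abstract}

\section{Introduction}
This paper concerns the random access G-network of Dimitriou and Pappas \cite{DP}. Two buffered users share a collision channel, and random signals destroy packets or move them from one buffer to the other. The main theorem of \cite{DP}, Theorem 3.1 there, describes the arrival rates for which the network is stable as the union $\R_1\cup\R_2$ of two polygons.

The difficulty is that the service rate of each queue depends on whether the other queue is empty. The usual remedy is to pass to modified systems in which the probability of an empty queue can be computed. Our goal is to show that neither these systems nor this probability are needed.

\subsection{Related Work}
\paragraph{G-networks and dominant systems:}
Negative customers and triggers are due to Gelenbe \cite{G91,G93}. Without signals, the two-user stability region goes back to Tsybakov and Mikhailov \cite{TM}. The proof in \cite{DP} follows the dominance method of Rao and Ephremides \cite{RE}; see also \cite{Sz}. It builds systems with dummy packets and compares them pathwise with the network. It then computes a stationary probability, applies Loynes' theorem \cite{Lo} to each queue, and obtains necessity from an indistinguishability argument. The form of Loynes' theorem used there does not decide the case of equal arrival and service rates.

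\paragraph{Random walks in the quarter plane:}
The appendix of \cite{DP} gives a second derivation by quoting the general classification of walks in the quadrant with nonzero interior drift. That classification is due to Malyshev \cite{Ma} for bounded jumps. Fayolle \cite{Fa} proved it under second moments by constructing quadratic forms. See also \cite{VL,Ro,Za,FMM} and the amendment in \cite[Lemma 2.1]{KM}. Fayolle, Malyshev and Menshikov \cite{FMM0} showed that a walk with zero interior drift may be ergodic, depending on its covariances. Our treatment of that case under finite variance follows the quadratic-form method of \cite{Fa,FMM0}.

\paragraph{Test functions:}
Closest to our argument is the work of Rosberg \cite{Rb} and of Kompalli and Mazumdar \cite{KoM}. They use several test functions, each with negative drift on part of the state space, and combine them through a multi-step recurrence criterion. For ALOHA, \cite{KoM} verifies this criterion using monotonicity and a dominant system. We start from the same kind of partial drift information. Exponential test functions are well known, also for ALOHA \cite{Sp}, and so is the idea of adding a corrector to a naive test function; see \cite{Po} for a recent instance.

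\subsection{Contributions}
\subsubsection{A direct proof}
A suitable linear function of the queue lengths has constant drift whenever the first queue is nonempty. Its drift can have the wrong sign only on one axis. We repair this with a term that decays exponentially away from that axis. The term is added to prove stability and subtracted to prove instability. In the second case one more exponential lets the same computation cover the boundary of the region.

The proof takes about a page and applies to every arrival rate vector other than one point $\lambda^*$. Apart from elementary Markov chain theory, it quotes only Foster's criterion. Unlike the dominance proof, it needs no coupling, monotonicity or stationary probability. Unlike \cite{Rb,KoM}, it needs no multi-step estimate, and unlike the quadratic-form proof it needs no second moments. For $\lambda\ne\lambda^*$ the contribution is the proof, not the criterion.

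\subsubsection{The exceptional point}
The theorem in \cite{DP} is stated without an exception, so it places $\lambda^*$ outside the stability region. We show by an example that this can be false, and we determine exactly when the network is stable at $\lambda^*$. The main proof does not use this part.

\medskip
Section \ref{sec:model} sets up the model, and Section \ref{sec:stab} states and proves the theorem. Section \ref{sec:ex} gives the example, and Section \ref{sec:con} concludes. Appendix \ref{app} treats $\lambda^*$ in general.

\section{The Mathematical Model}\label{sec:model}
We use the model of \cite{DP} and write $\bar p=1-p$. In each slot, a nonempty queue $k\in\{1,2\}$ receives a signal with probability $s_k$. The signal moves one of its packets to the other queue with probability $l_k^+$, and otherwise deletes one. If no nonempty queue receives a signal, each nonempty queue $k$ transmits with probability $\alpha_k$, and a packet departs when exactly one queue transmits. These choices are made independently.

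At the end of the slot a vector $A=(A_1,A_2)\in\Z_+^2$ of new packets arrives. The arrival vectors are i.i.d., independent of the choices above, and have finite mean $\lambda=(\lambda_1,\lambda_2)$. Their two coordinates may be dependent.

The queue lengths $\Q_n=(Q_{1,n},Q_{2,n})$ form a Markov chain on $\Z_+^2$. As in \cite{DP}, \emph{we assume throughout that this chain is irreducible and aperiodic}. Since it can both enter and leave the origin,
\begin{equation}\label{eq:A}
0<\Pr(A=0)<1 .
\end{equation}

From a state $q=(x,y)$ the chain jumps by $\xi=A+S$, where $S\in\{-1,0,1\}^2$ is independent of $A$. The law of $\xi$ depends only on the \emph{face} containing $q$: the origin, one of the two open half-axes, or the interior. Put
\[
t_k=s_kl_k^+,\qquad M_k=s_k+\bar s_k\alpha_k,\qquad
m_1=s_1+\bar s_1\bar s_2\alpha_1\bar\alpha_2,\qquad
m_2=s_2+\bar s_1\bar s_2\alpha_2\bar\alpha_1 .
\]
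A packet leaves a nonempty queue $k$ with probability $M_k$ if the other queue is empty, and with probability $m_k\le M_k$ otherwise. In both cases a packet is passed to the other queue with probability $t_k$. Hence
\begin{equation}\label{eq:mean}
\E\xi=\begin{cases}
d=(d_1,d_2):=(\lambda_1+t_2-m_1,\ \lambda_2+t_1-m_2), & x>0,\ y>0,\\
(\lambda_1-M_1,\ \lambda_2+t_1), & x>0,\ y=0,\\
(\lambda_1+t_2,\ \lambda_2-M_2), & x=0,\ y>0.
\end{cases}
\end{equation}
The interior drift $d$ vanishes exactly when $\lambda$ equals
\[
\lambda^*=(m_1-t_2,\ m_2-t_1).
\]
The formulas of \cite{DP} divide by $m_1$ and $m_2$, so we take both to be positive; Remark \ref{rem:deg} covers the other case. Define
\[
c_1=\frac{t_2+M_1-m_1}{m_2}\ge0,\qquad c_2=\frac{t_1+M_2-m_2}{m_1}\ge0 .
\]

\section{Stability Conditions}\label{sec:stab}
\begin{definition}
The network is \emph{stable} if each of $Q_{1,n}$ and $Q_{2,n}$ converges in distribution to a finite random variable.
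\end{definition}

This is the notion used in \cite{DP}, and it is equivalent to positive recurrence of $\Q$. Indeed, a positive recurrent chain converges to its stationary law. Otherwise $\Pr(\Q_n\in B)\to0$ for every finite set $B$, so the two marginals cannot both be tight.

Write $\Delta f(q)=\E f(q+\xi)-f(q)$ for the drift of a function $f$. We use two textbook criteria \cite{Fo,SHT}, \cite[Chapter 11]{MT}.

\begin{lemma}\label{lem}
\textup{(a)} If $f\ge0$ has finite drift everywhere, and $\Delta f\le-\gamma$ outside a finite set for some $\gamma>0$, then the network is stable.

\textup{(b)} If $g$ is Lipschitz and unbounded above, and $\Delta g\ge0$ outside a finite set, then the network is unstable.
\end{lemma}

\begin{proof}
Part (a) is Foster's criterion. For (b), let $B$ be the finite set, taken nonempty. Start from a state $q$ with $g(q)>\max_Bg$, and let $\tau$ be the hitting time of $B$. Stability would give $\E\tau<\infty$. The increments of $g(\Q_n)$ have bounded conditional absolute means, so Fubini's theorem would give
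$\E g(\Q_\tau)=g(q)+\E\sum_{n<\tau}\Delta g(\Q_n)\ge g(q)$. This contradicts $\Q_\tau\in B$.
\end{proof}

\begin{theorem}[Stability Region]\label{thm}
Consider the network of Section \ref{sec:model}, and let
\begin{align*}
\R_1&=\{\lambda:\ \lambda_1+c_1(\lambda_2+t_1)<M_1,\quad \lambda_2+t_1<m_2\},\\
\R_2&=\{\lambda:\ \lambda_2+c_2(\lambda_1+t_2)<M_2,\quad \lambda_1+t_2<m_1\}.
\end{align*}
If $\lambda\in\R_1\cup\R_2$, the network is stable. If $\lambda\notin\R_1\cup\R_2$ and $\lambda\ne\lambda^*$, it is unstable.
\end{theorem}

Since $M_1-m_1=\alpha_1\bar s_1(1-\bar\alpha_2\bar s_2)$, and symmetrically for the second user, these are exactly the sets (3.6) and (3.7) of \cite{DP}.

\begin{proof}
Put $L=x+c_1y$ and $\delta=d_1+c_1d_2=\lambda_1+c_1(\lambda_2+t_1)-M_1$. Then $\R_1=\{\delta<0,\ d_2<0\}$, and \eqref{eq:mean} gives
\begin{equation}\label{eq:lin}
\Delta L=\delta\quad\text{where }x>0;\qquad\qquad
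\Delta x\ge d_1\ \text{ and }\ \Delta y\le d_2\quad\text{where }y>0 .
\end{equation}
For $\eps>0$ and a linear form $u$ with nonnegative coefficients, $u(q+\xi)=u(q)+u(\xi)$ gives
\begin{equation}\label{eq:exp}
\Delta\bigl(\eps^{-1}e^{-\eps u}\bigr)=e^{-\eps u}\,(r_u-\Delta u),\qquad
r_u:=\eps^{-1}\,\E\bigl[e^{-\eps u(\xi)}-1+\eps u(\xi)\bigr].
\end{equation}
The remainder $r_u$ is constant on each face. It is nonnegative, and it is positive unless $u(\xi)=0$ almost surely. As $u(\xi)$ is integrable and bounded below, dominated convergence shows that $r_u\to0$ when $\eps\downarrow0$.

\medskip\noindent\emph{Stability.}
By symmetry, let $\lambda\in\R_1$. Take $c$ slightly larger than $c_1$, so that $c>0$. By \eqref{eq:lin} there is $\gamma>0$ with
\[
\Delta(x+cy)\le-2\gamma\quad\text{where }x>0,\qquad\qquad
c\,\Delta y\le-2\gamma\quad\text{where }y>0 .
\]
Choose $\eps$ so that $r_x\le\gamma$ on every face, and set
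\[
\boxed{\,f=x+cy+\eps^{-1}e^{-\eps x}.\,}
\]
By \eqref{eq:exp},
\[
\Delta f=(1-e^{-\eps x})\,\Delta(x+cy)+e^{-\eps x}\,(c\,\Delta y+r_x).
\]
Where $y>0$, this convex combination is at most $-\gamma$; note that its first weight vanishes when $x=0$. Along $y=0$, it tends to a limit at most $-2\gamma$ as $x\to\infty$. So Lemma \ref{lem}(a) applies.

\medskip\noindent\emph{Instability.}
Let $\lambda\notin\R_1\cup\R_2$ and $d\ne0$. By symmetry, let $d_1\ge d_2$. If $d_2\ge0$, then $\delta\ge d_1>0$. If $d_2<0$, then $\delta\ge0$ because $\lambda\notin\R_1$, and so $d_1\ge c_1|d_2|$. In both cases $\delta\ge0$, and $d_1>0$ whenever $c_1>0$.

If $c_1=0$, then $\Delta x\ge0$ everywhere, and Lemma \ref{lem}(b) applies to $g=x$. So let $c_1>0$. Where $y>0$ we have $\Delta x\ge d_1>0$. By \eqref{eq:exp}, used with $2\eps$, we can therefore fix $\eps$ so small that $\Delta e^{-2\eps x}<0$ wherever $y>0$. Set
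\[
\boxed{\,g=L+\eps^{-1}e^{-\eps L}-Ke^{-2\eps x},\,}
\]
with $K>0$ to be chosen. This function is Lipschitz on $\Z_+^2$ and unbounded above. By \eqref{eq:exp},
\[
\Delta g=(1-e^{-\eps L})\,\Delta L+e^{-\eps L}\,r_L+K\bigl(-\Delta e^{-2\eps x}\bigr).
\]
\begin{itemize}
\item If $x>0$ and $y>0$, all three terms are nonnegative.
\item If $x=0$ and $y>0$, the first two terms are bounded and the third is $K$ times a positive constant. Fix $K$ so large that $\Delta g\ge0$ on this face.
\item If $x>0$ and $y=0$, then $\Delta g\ge r_Le^{-\eps x}-O(e^{-2\eps x})$. Here $r_L>0$, because $L(A)$ is nonconstant by \eqref{eq:A} and is independent of $L(S)$. Hence $\Delta g\ge0$ for all large $x$.
\end{itemize}
So Lemma \ref{lem}(b) applies.
\end{proof}

\begin{remark}\label{rem:deg}
Suppose that $m_2=0$; the case $m_1=0$ is symmetric. The second inequality defining $\R_1$ then fails, so we read $\R_1$ as empty. Irreducibility forces $m_1>0$ and $d_2=\lambda_2+t_1>0$. With the users interchanged, the test functions above involve only $c_2$, and they show that the network is stable exactly when $\lambda\in\R_2$.
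\end{remark}

\section{A Numerical Example}\label{sec:ex}
The point $\lambda^*$ never lies in $\R_1\cup\R_2$. We show that the condition $\lambda\neq\lambda^*$ cannot be removed from Theorem \ref{thm}.

Take $s_k=\alpha_k=\frac12$ and $l_k^+=1$, so that $\lambda^*=(\frac1{16},\frac1{16})$. Let $A$ equal $(1,0)$ or $(0,1)$ with probability $\frac1{16}$ each, and $(0,0)$ otherwise. Then $\lambda=\lambda^*$. The chain is irreducible and aperiodic, since it can stay put or move to any nearest neighbour in $\Z_+^2$.

The mean jumps on the two axes are $\frac1{16}(-11,9)$ and $\frac1{16}(9,-11)$. In the interior, $S$ equals $(-1,0)$ or $(0,-1)$ with probability $\frac1{16}$ each, equals $(-1,1)$ or $(1,-1)$ with probability $\frac14$ each, and vanishes otherwise. There
\[
\E\xi=0,\qquad \E\xi_1^2=\E\xi_2^2=\tfrac{158}{256},\qquad \E\xi_1\xi_2=-\tfrac{130}{256}.
\]
The gradient of $V=9x^2+22xy+9y^2$ is orthogonal to the mean jump at every state. So $\Delta V=\E V(\xi)$ is constant on each face, and in the interior it equals
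\[
\frac{18\cdot158-22\cdot130}{256}=-\frac1{16}.
\]
The drift of $x+y$ is $0$ in the interior and $-\frac18$ on both axes. For large $K$, Lemma \ref{lem}(a) applies to $V+K(x+y)$, and the network is stable.

\section{Conclusions and Future Directions}\label{sec:con}
Away from $\lambda^*$, the stability region of the random access G-network follows from the drift relations \eqref{eq:lin} and the identity \eqref{eq:exp}. At $\lambda^*$ the statement of \cite{DP} needs a correction, which Appendix \ref{app} supplies.

The collision rule enters the main proof only through \eqref{eq:lin}, so it is natural to try the same test functions on other two-user channels. We make no claim for three or more users.

\appendix
\section{The stability condition at the exceptional point}\label{app}
Nothing in this appendix is used above. Put
\[
W(x,y)=c_2x^2+2c_1c_2xy+c_1y^2,\qquad \Gamma=\E W(\xi)\ \text{ for the interior jump }\xi .
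\]
Since $\xi_k\ge-1$, we have $\xi_1\xi_2\ge-|\xi_1|-|\xi_2|$. So $\Gamma$ is well defined in $(-\infty,\infty]$.

\begin{theorem}\label{thm:corner}
If $\lambda=\lambda^*$, the network of Section \ref{sec:model} is stable if and only if $\Gamma<0$.
\end{theorem}

\begin{proof}
Let $v=(v_1,v_2)$ be the mean jump, viewed as a function of the state. By \eqref{eq:mean}, it equals $0$ in the interior, $m_2(-c_1,1)$ on the horizontal axis, and $m_1(1,-c_2)$ on the vertical axis.

\medskip\noindent\emph{Case 1: $c_1c_2\le1$.}
The form $W$ is positive semidefinite, so $\Gamma\ge0$. Also $\Delta(x+c_1y)\ge0$ off the origin, so the network is unstable by Lemma \ref{lem}(b).

\medskip\noindent\emph{Case 2: $c_1c_2>1$ and $\E|A|^2<\infty$.}
We have $\nabla W\cdot v=0$ at every state. So $\Delta W$ is constant on each face, and it equals $\Gamma$ in the interior. The form $\ell=(1+c_2)x+(1+c_1)y$ has zero drift in the interior and negative drift on both axes. If $\Gamma<0$, Lemma \ref{lem}(a) applies to $W+K\ell$ for large $K$.

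If $\Gamma\ge0$, choose $K$ so that $g=W-K\ell$ has nonnegative drift off the origin. Start from a state $q$ with $g(q)>0$, and let $\tau$ be the hitting time of the origin. Suppose that the network is stable, so that $\E\tau<\infty$. The martingale
\[
N_n=\ell(\Q_{n\wedge\tau})-\sum_{j<n\wedge\tau}\Delta\ell(\Q_j)
\]
satisfies $N_n\ge\ell(\Q_{n\wedge\tau})$ and $\E N_n^2\le\ell(q)^2+C\,\E\tau$ for a constant $C$. By Doob's inequality, $\sup_n|\Q_{n\wedge\tau}|^2$ is integrable. Dominated convergence in $\E g(\Q_{n\wedge\tau})\ge g(q)$ then gives $0\ge g(q)$, a contradiction.

\medskip\noindent\emph{Case 3: $c_1c_2>1$ and $\E|A|^2=\infty$.}
Here $\Gamma=\infty$. Suppose that there is a stationary law $\pi$, so that $\pi(\Delta h)=0$ for every bounded $h$. Put
\[
a=1-e^{-\eps x},\quad b=1-e^{-\eps y},\quad
\psi_k=\E[e^{-\eps A_k}-1+\eps A_k]\ge0,\quad \psi=\psi_1+\psi_2 ,
\]
and let $\eps\downarrow0$. Dominated convergence gives $\pi(a)\to0$, $\pi(b)\to0$ and $\psi=o(\eps)$, while Fatou's lemma gives $\eps^2=o(\psi)$. Since $S$ is bounded and independent of $A$, on each face
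\[
\beta_k:=\E[1-e^{-\eps\xi_k}]=\eps v_k-\psi_k+O(\eps^2).
\]

We have $0=\pi(\Delta a)=\pi((1-a)\beta_1)$. Dividing by $\eps$ and passing to the limit shows that $\pi(v_1)=0$. The same equation then gives $-\eps\,\pi(av_1)=\psi_1+o(\psi)$. Since $av_1=-c_1av_2$ at every state, this and the symmetric argument yield
\begin{equation}\label{eq:ab}
\eps\,\pi(av_2)=\psi_1/c_1+o(\psi),\qquad \eps\,\pi(bv_1)=\psi_2/c_2+o(\psi).
\end{equation}
Next,
\[
\Delta(ab)=a(1-b)\beta_2+b(1-a)\beta_1
+(1-a)(1-b)\,\E\bigl[(1-e^{-\eps\xi_1})(1-e^{-\eps\xi_2})\bigr].
\]
As $\xi_k\ge-1$, the last expectation is at least $-\eps(e^\eps-1)\,\E(|\xi_1|+|\xi_2|)$, a quantity of order $\eps^2$. Also $abv=0$ at every state. Integrating against $\pi$ and using \eqref{eq:ab}, we obtain
\[
0\ge\psi_1/c_1+\psi_2/c_2+o(\psi),
\]
which is false for small $\eps$.
\end{proof}

\begin{remark}
At $\lambda^*$ the rates alone do not decide stability. In Section \ref{sec:ex}, $V$ is a positive multiple of $W$. If the arrivals there are replaced by independent Bernoulli variables with the same means, then $\E V(\xi)=\frac6{256}>0$ in the interior, and the network is unstable.

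Independence does not remove the exception, however. Take $s_k=\frac12$, $\alpha_k=\frac34$, $l_k^+=1$, and independent Bernoulli arrivals with means $\lambda_k^*=\frac3{64}$. Then $c_1=c_2=\frac{53}{35}$, and in the interior $\E\xi_k^2<\frac35$ and $\E\xi_1\xi_2<-\frac12$. Hence $\Gamma<0$, and the network is stable.
\end{remark}

\end{document}
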